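\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}

\title{Recovery of Decision Boundaries at Their Local Scale\\ with Labeled Vietoris-Rips Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the plain and the locally scaled labeled Vietoris-Rips complexes recover the homotopy type of a decision boundary from samples. Earlier guarantees concern the labeled \v{C}ech complex, and require the whole boundary to be sampled at the scale of its smallest feature. For locally regular distributions, our main theorem replaces that scale by the local feature size, which need not be known. The resulting sample size does not depend on the ratio between the largest and smallest features.
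\end{abstract}

\section{Introduction}

The topology of a decision boundary measures the complexity of a classification problem, and has been used to match datasets with pre-trained models. Ramamurthy, Varshney and Mody \cite{RVM} introduced three constructions for estimating it: the labeled \v{C}ech (L\v{C}) complex, the plain labeled Vietoris-Rips (P-LVR) complex, and the locally scaled labeled Vietoris-Rips (LS-LVR) complex. Their main theorem bounds the sample size at which the L\v{C} complex has the homotopy type of a boundary $\M$ of reach $\tau$, when the classes overlap within distance $r<(3-\sqrt8)\tau$ of $\M$.

That theorem has two limitations. It concerns a complex that its authors regard as intractable, and their experiments use the other two. It also works at a single scale, so that one small feature forces dense sampling everywhere. In this paper we address both limitations.

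The closest later work is by Li et al.\ \cite{Li}. They account for L\v{C} vertices that lie outside the overlap, and state the guarantee under the condition $r+2s<(3-\sqrt8)\tau$, where $s$ is the sampling radius. Their theory is again for the L\v{C} complex, and their experiments again use the LS-LVR complex. The tight bounds of Attali et al.\ \cite{Attali} for the method of \cite{NSW} can be used to relax the condition to $s+\sqrt2(r+2s)\le(\sqrt2-1)\tau$, still at a single scale. For unlabeled data there are guarantees for Vietoris-Rips complexes \cite{Latschev,ALS,Kim,Majhi}, for unions of balls whose radii follow the local feature size \cite{CL}, and for density-scaled graphs and complexes \cite{BS,Hickok}. These do not cover LVR complexes. In an LVR complex, two points of one class are joined only if the other class supplies a common neighbor, and the distance of a vertex from $\M$ can be comparable to the edge length. We know of no earlier recovery theorem for either LVR complex.

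We make three contributions.
\begin{enumerate}
\item We show that pairwise tests suffice at a global scale. The flag completion of the L\v{C} complex is correct under a strictly weaker condition than that of \cite{Li} (Theorem~\ref{thm:flag}). The P-LVR complex is correct at every scale between $20\max(r,s)$ and $\tau/5$ (Theorem~\ref{thm:plain}). Some loss in the constants is unavoidable for P-LVR: it can fail at any prescribed scale once $r>(1-\sqrt3/2)\tau$.
\item We give local, dimension-free conditions on a sample under which the LS-LVR complex is correct (Theorem~\ref{thm:local}).
\item Our main result (Theorem~\ref{thm:main}) shows that, for locally regular distributions, the LS-LVR complex needs a sample size of order $1/m_+$ up to logarithms. Here $m_+$ is the least mass of a ball whose radius is the \emph{local} scale of the problem. The gain over the bounds of \cite{RVM,Li} can be arbitrarily large. For noiseless labels and a continuous positive density, every multiplier $\kappa<\sqrt2$ is consistent. This includes the values near $1$ found to work in \cite{RVM}.
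\end{enumerate}
The standard tools that we use are stated in Appendix~\ref{app:background}.

\section{Labeled Complexes and Recovery Criteria}

In this section we define the complexes and prove a criterion that applies to the LVR complex of a general bipartite graph.

\subsection{Decision Boundary Manifold}

Let $\M\subset\mathbb R^d$, $d\ge2$, be a compact $C^2$ hypersurface without boundary, possibly disconnected. Let $f$ be its signed distance function, and $n_p$ the unit normal at $p$ pointing to the positive side. Closed and open balls are written $B$ and $B^\circ$.

The sample has two classes: $X$, which belongs on the side $f\le0$, and $Y$, which belongs on the side $f\ge0$. It has \emph{overlap at most $r$} if $f\le r$ on $X$ and $f\ge-r$ on $Y$. This holds almost surely when the class densities overlap only within distance $r$ of their decision boundary, as in \cite{RVM}. The sample is \emph{$s$-dense} if $B^\circ(p,s)$ meets both classes for every $p\in\M$. For random data, $P_c(B)$ is the probability that one draw falls in $B$ and has class $c$.

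The local feature size $\tau(p)$ is the distance from $p\in\M$ to the medial axis \cite{Federer,AB}. It is $1$-Lipschitz, and its minimum is the reach $\tau$. The nearest point map $\pi$ is defined and continuous on the union of the balls $B^\circ(p,\tau(p))$. The two open balls of radius $\tau(p)$ tangent to $\M$ at $p$ miss $\M$ \cite[Theorem 4.8]{Federer}, so
\begin{equation}\label{eq:tangent}
|n_p\cdot(q-p)|\le\frac{\|q-p\|^2}{2\tau(p)}\qquad(p,q\in\M).
\end{equation}
Let $e=\|p-q\|$ and $0<T\le\min(\tau(p),\tau(q))$. The balls $B^\circ(p+Tn_p,T)$ and $B^\circ(q-Tn_q,T)$ lie on opposite sides of $\M$, so they are disjoint and $\|n_p+n_q\|\ge2-e/T$. Hence
\begin{equation}\label{eq:normals}
n_p\cdot n_q\ge1-2e/T .
\end{equation}
For $v=p+an_p$ and $v'=q+bn_q$, expanding the square and using \eqref{eq:tangent} gives
\begin{equation}\label{eq:pyth}
\Big|\,\|v-v'\|^2-e^2-\|an_p-bn_q\|^2\Big|\le(|a|+|b|)\,e^2/T .
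\end{equation}

\subsection{Labeled Complexes}

The flag complex of a graph has the cliques of the graph as its simplices. The following constructions are from \cite{RVM}. The $(\epsilon,\gamma)$-L\v{C} complex is the nerve of the balls $B(x,\epsilon)$, over those $x\in X$ within distance $\gamma$ of $Y$. By its \emph{flag completion} we mean the flag complex of its one-skeleton.

\begin{definition}
Let $G$ be a bipartite graph between $X$ and $Y$. Discard its isolated vertices, and join any two vertices that have a common neighbor in $G$. The flag complex of the resulting graph is the \emph{LVR complex} $\V(G)$.
\begin{enumerate}
\item The P-LVR complex at scale $\theta$ uses the edges $xy$ with $\|x-y\|\le\theta$.
\item The LS-LVR complex with parameters $(k,\kappa)$ uses the edges $xy$ with $\|x-y\|^2\le\kappa^2\rho_Y(x)\rho_X(y)$. Here $\rho_X(z)$ and $\rho_Y(z)$ are the distances from $z$ to its $k$th nearest points in $X$ and in $Y$.
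\end{enumerate}
\end{definition}

Isolated vertices are also left out of the Betti numbers in \cite{RVM}. Below, a vertex of $G$ always means a non-isolated one, and a neighbor means a neighbor in $G$. Note that $\rho_X$ and $\rho_Y$ are $1$-Lipschitz.

\subsection{Recovery Criteria}

\paragraph{Sketch of the theory:} We give each vertex a \emph{territory}, a patch of $\M$ over which it is adjacent to the sample points lying very close to $\M$. The simplices whose territories intersect form a subcomplex with the homotopy type of $\M$ (Lemmas~\ref{lem:hull} and~\ref{lem:nerve}). Vertices far from $\M$ may have no territory, and Lemma~\ref{lem:dom} is used to delete them. Lemma~\ref{lem:collapse}, the main step, collapses the remaining simplices. Section~\ref{sec:guarantees} verifies the hypotheses for each complex.

\medskip
Call $B^\circ(c,t)$ \emph{small} if $\tau(q)\ge\sqrt2\,t$ for all $q\in\M\cap B^\circ(c,\sqrt2\,t)$. The first lemma is a local form of a known property of sets of positive reach; compare \cite{Kim}.

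\begin{lemma}\label{lem:hull}
Let $z=\sum_i\mu_ip_i$ be a convex combination, with positive weights, of points of $\M$ in a small ball $B^\circ(c,t)$. Then $\pi$ is defined and continuous near $z$. With $q=\pi(z)$ and $V=\sum_i\mu_i\|p_i-q\|^2$,
\[
\|z-q\|\le\frac{V}{2\tau(q)},\qquad \|q-c\|^2\le\sum_i\mu_i\|p_i-c\|^2 .
\]
The second inequality is strict unless all $p_i$ coincide. In particular, $q\in B^\circ(c,t)$.
\end{lemma}

\begin{proof}
Let $q$ be any nearest point of $\M$ to $z$. Since $\|z-q\|^2\le\sum_i\mu_i\|z-p_i\|^2$, we have
\[
\|z-q\|^2+\|z-c\|^2\le\sum_i\mu_i\|p_i-c\|^2<t^2 .
\]
Thus $\|q-c\|<\sqrt2\,t\le\tau(q)$ and $\|z-q\|<\tau(q)$, which gives the claim about $\pi$. The vector $z-q$ is normal at $q$, so averaging \eqref{eq:tangent} gives the first inequality. Finally,
\[
\sum_i\mu_i\|p_i-c\|^2=V+\|q-c\|^2+2(z-q)\cdot(q-c)\ge\|q-c\|^2+V\Big(1-\frac{\|q-c\|}{\tau(q)}\Big).\qedhere
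\]
\end{proof}

Suppose that each vertex $v$ of a complex has a territory $U_v$, the intersection of $\M$ with a small ball, and a relatively open, possibly empty, set $A_v\subset U_v$. We call $v$ an \emph{anchor at $p$} if $p\in A_v$. For a simplex $\sigma$ put $U_\sigma=\bigcap_{v\in\sigma}U_v$.

\begin{lemma}\label{lem:nerve}
Let $K$ be a finite flag complex. Suppose that the sets $A_v$ cover $\M$, and that $v$ and $v'$ are equal or adjacent whenever $U_v\cap A_{v'}\ne\emptyset$. Then $K_0=\{\sigma\in K:U_\sigma\ne\emptyset\}$ is homotopy equivalent to $\M$.
\end{lemma}

\begin{proof}
The anchors at a point $p$ form a simplex of $K_0$. So does their union with any $\sigma\in K$ for which $p\in U_\sigma$. A partition of unity subordinate to the sets $A_v$ therefore defines a map $\iota:\M\to|K_0|$ that sends $p$ into the simplex of its anchors.

Choose $q_\sigma\in U_\sigma$ for each $\sigma\in K_0$, and let $\hat\sigma$ be the barycenter of $\sigma$. On the simplex of the barycentric subdivision given by a chain $\sigma_0\subset\dots\subset\sigma_j$, define
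\[
\phi\Big(\sum_i\mu_i\hat\sigma_i\Big)=\pi\Big(\sum_i\mu_iq_{\sigma_i}\Big).
\]
By Lemma~\ref{lem:hull}, $\phi:|K_0|\to\M$ is continuous and sends this simplex into $U_{\sigma_0}$. Both $\iota\phi$ and the identity then send it into the closed star of $\sigma_0$ in $K_0$. These stars are contractible and grow with the chain, so the carrier lemma gives $\iota\phi\simeq\mathrm{id}$.

For $p\in\M$, both $p$ and $\phi\iota(p)$ lie in $U_v$ for some anchor $v$ at $p$. Projecting the segment between them gives $\phi\iota\simeq\mathrm{id}$, again by Lemma~\ref{lem:hull}.
\end{proof}

Say that a vertex $v$ of $G$ is \emph{dominated} by another vertex $v'$ of its class if every neighbor of $v$ is a neighbor of $v'$. The next lemma is an instance of strong collapse \cite{BM}.

\begin{lemma}\label{lem:dom}
If every vertex of a set $Z$ is dominated by a vertex outside $Z$, then $\V(G)\simeq\V(G-Z)$.
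\end{lemma}

\begin{proof}
Let $v'$ dominate $v$. In $\V(G)$, the vertex $v'$ is adjacent to $v$ and to every other vertex adjacent to $v$. The link of $v$ is thus a cone, and deleting $v$ preserves the homotopy type. The result is $\V(G-v)$, since $v'$ can replace $v$ as a common neighbor and no vertex becomes isolated. The other dominations persist, so we may repeat.
\end{proof}

The idea of collapsing a simplex by adding a vertex near the center of its smallest enclosing ball is due to Attali, Lieutier and Salinas \cite{ALS}. In the labeled setting we must also choose the class of that vertex. The key observation is that the vertices far from the center all belong to one class.

\begin{lemma}\label{lem:collapse}
Let $\alpha,\zeta\ge0$, $\beta\ge1$ and $0<\nu\le1/5$ satisfy
\begin{equation}\label{eq:budget}
\alpha+\beta+\zeta+\nu^2\le\sqrt2 .
\end{equation}
Suppose that each vertex $v$ of a finite bipartite graph $G$ has a point $p_v\in\M$, a set $U_v=\M\cap B^\circ(p_v,t_v)$ with $t_v>0$, and an open subset $A_v\subset U_v$, such that:
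\begin{enumerate}
\item[(i)] Every point of $\M$ has anchors of both classes.
\item[(ii)] If $p\in U_v$, every anchor at $p$ of the opposite class is a neighbor of $v$.
\item[(iii)] For every $o\in\M$ there is $t>0$ such that $\tau(\cdot)\ge t/\nu$ on $W=\M\cap B(o,10t)$, and every $v$ with $U_v\cap W\ne\emptyset$ satisfies
\[
t\le t_v\le(1+\zeta)t,\qquad A_v\subset B(p_v,\alpha t),\qquad \|p_v-p_{v'}\|\le\beta t\ \text{ for all neighbors $v'$ of $v$}.
\]
\end{enumerate}
Then $\V(G)\simeq\M$.
\end{lemma}

\begin{proof}
Put $K=\V(G)$. By (iii) with $o=p_v$, the ball defining $U_v$ is small. Two vertices of one class whose territories meet have a common neighbor, by (i) and (ii). Hence Lemma~\ref{lem:nerve} applies, and it suffices to collapse $K$ onto $K_0$. Define
\[
F_\sigma(p)=\max_{v\in\sigma}\big(\|p-p_v\|^2-t_v^2\big),\qquad F(\sigma)=\min_{p\in\M}F_\sigma(p).
\]
The function $F$ is monotone under inclusion, and $K_0=\{\sigma:F(\sigma)<0\}$.

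\emph{Step 1: the center of a simplex.} Fix $\sigma$ with $F(\sigma)\ge0$. Apply (iii) with $o=p_{v_0}$ for some $v_0\in\sigma$, and choose units in which $t=1$. Any two vertices of $\sigma$ are at most two steps apart in $G$. So the points $p_v$, $v\in\sigma$, lie in $W$ and are pairwise within $2\beta$. In particular, $F(\sigma)\le F_\sigma(o)\le4\beta^2-1$, and
\begin{equation}\label{eq:three}
F(\sigma)+t_v^2\le4\beta^2+2\zeta+\zeta^2\le4(\beta+\zeta)^2<9\qquad(v\in\sigma).
\end{equation}
Every minimizer of $F_\sigma$ thus lies in each ball $B^\circ(p_v,3)$. These balls are small, since $3\sqrt2<5$ and $2\beta+3\sqrt2<10$. If there were two minimizers, projecting their midpoint would lower $F_\sigma$, by Lemma~\ref{lem:hull}. Call the unique minimizer $p$ the \emph{center} of $\sigma$.

Call $v\in\sigma$ \emph{active} if it attains the maximum in $F_\sigma(p)$, and \emph{far} if $p\notin U_v$. Active vertices are far. Let $u_v$ be the component of $p_v-p$ tangent to $\M$ at $p$. By minimality, there are convex weights $\mu_v$ on the active vertices with
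\begin{equation}\label{eq:balance}
\sum_v\mu_vu_v=0 .
\end{equation}
Indeed, otherwise some tangent direction would decrease every active term.

Put $\psi(a)=a-\nu^2a^2/4$, which increases on $[0,9]$. Suppose $v,v'\in\sigma$ satisfy $u_v\cdot u_{v'}\le0$, and write $a=\|p_v-p\|^2$ and $b=\|p_{v'}-p\|^2$. Bounding the normal components by \eqref{eq:tangent} gives
\begin{equation}\label{eq:obtuse}
\|p_v-p_{v'}\|^2\ge a+b-\nu^2ab/2\ge2\psi(\min(a,b)),
\end{equation}
because the middle expression increases in each variable on $[0,9]^2$.

\emph{Step 2: all far vertices have the same class.} Suppose not. We claim that there are far vertices $x\in X$ and $y\in Y$ with $u_x\cdot u_y\le0$. If $\mu$ is supported on one class, take the inner product of \eqref{eq:balance} with the vector of a far vertex of the other class. If $\mu$ gives weight to both classes, use
\[
\sum_{x,y}\mu_x\mu_y\,u_x\cdot u_y=-\Big\|\sum_x\mu_xu_x\Big\|^2\le0 .
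\]
This proves the claim. Now \eqref{eq:obtuse} and \eqref{eq:budget} give $\|p_x-p_y\|^2\ge2-\nu^2/2>\beta^2$. But $xy$ is an edge of $G$, contradicting (iii).

\emph{Step 3: adding an anchor.} Let $v^*$ be an anchor at $p$ of the same class as the far vertices. We show that $\sigma\cup\{v^*\}\in K$.

Suppose first that $\sigma$ contains both classes. Its vertices of the class opposite to $v^*$ are not far, so they are neighbors of $v^*$ by (ii). Any one of them is a common neighbor of $v^*$ and the remaining vertices, and we are done.

Now suppose that $\sigma$ contains one class only. By \eqref{eq:balance}, some pair of active vertices has $u_v\cdot u_{v'}\le0$. So \eqref{eq:obtuse} gives $\psi(F(\sigma)+1)\le2\beta^2$. Put $R_0=2-\alpha-\zeta-0.3\nu^2\in[1,2]$. Since $\sqrt{1-\nu^2}\ge1-0.51\nu^2$,
\[
\sqrt{\psi(R_0^2)}\ge R_0\sqrt{1-\nu^2}\ge2-\alpha-\zeta-1.32\nu^2>\sqrt2\,\beta ,
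\]
where the last step uses \eqref{eq:budget}. Thus $F(\sigma)+1<R_0^2$, and every $v\in\sigma$ has $\|p_v-p\|^2<R_0^2+2\zeta+\zeta^2\le(R_0+\zeta)^2$. Consequently $e=\|p_v-p_{v^*}\|<2-0.3\nu^2$.

Project the segment from $p_v$ to $p_{v^*}$ onto $\M$, using Lemma~\ref{lem:hull} in $B^\circ(p_v,3)$. By continuity, some point $z$ of the segment has a projection $q$ equidistant from the two ends. The common squared distance $V<9$ satisfies
\[
V\le e^2/4+\|z-q\|^2\le e^2/4+\nu^2V^2/4 .
\]
So $\psi(V)\le e^2/4<\psi(1)$, and $V<1$. Hence $q\in U_v\cap U_{v^*}$, and $v$ and $v^*$ have a common neighbor.

\emph{Step 4: the collapse.} Choose $v^*$ by a rule that depends only on the center and on the class of the far vertices. Since $p\in U_{v^*}$, adding $v^*$ to $\sigma$ changes neither $F$, nor the center, nor the far vertices.

The same holds for removing $v^*$. To see this, let $\sigma'=\sigma\setminus\{v^*\}$, so that $F_{\sigma'}(p)=F(\sigma)$. Suppose $F_{\sigma'}(p')\le F(\sigma)$ for some $p'\ne p$ in $\M$. By \eqref{eq:three} and Lemma~\ref{lem:hull}, interior points of the segment $pp'$ project to points $q$ with $F_{\sigma'}(q)<F(\sigma)$. Those close to $p$ also lie in $U_{v^*}$, so $F_\sigma(q)<F(\sigma)$, a contradiction.

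The simplices outside $K_0$ therefore split into pairs $(\sigma,\sigma\cup\{v^*\})$ with $v^*\notin\sigma$. Remove the pairs in decreasing order of $F$, breaking ties by decreasing cardinality. Consider a simplex $\sigma\cup\{v\}$ with $v\notin\sigma\cup\{v^*\}$. If its value of $F$ exceeds $F(\sigma)$, it is removed before $\sigma$. Otherwise it has the same center, and its far vertices include those of $\sigma$. It is then paired with $\sigma\cup\{v,v^*\}$ and is again removed earlier. Each removal is thus an elementary collapse.
\end{proof}

\section{Recovery Guarantees}\label{sec:guarantees}

We first work under the assumptions of \cite{RVM}, and then replace the reach by the local feature size.

\subsection{Global Scale}

Let $N_{s/2}$ be the least number of open balls of radius $s/2$, centered on $\M$, that cover $\M$. Let $m_{s/2}=\inf_{p\in\M,\,c}P_c(B^\circ(p,s/2))$. As in \cite[Theorem 2]{RVM}, an i.i.d.\ sample of size
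\begin{equation}\label{eq:cover}
n\ge\frac1{m_{s/2}}\log\frac{2N_{s/2}}\delta
\end{equation}
is $s$-dense with probability at least $1-\delta$. Indeed, the probability that some ball of the cover misses some class is at most $2N_{s/2}\exp(-nm_{s/2})$. The next two theorems therefore apply, with that probability, at the sample size \eqref{eq:cover}.

The first theorem needs only Lemma~\ref{lem:nerve} and the Jung-type estimate familiar from unlabeled Rips complexes \cite{ALS,Kim}.

\begin{theorem}\label{thm:flag}
Let the sample be $s$-dense with overlap at most $r$, where $r+2s\le\tau/2$. Put $g=\sqrt{(\tau-r-2s)^2-\tau^2/4}$ and suppose that
\begin{equation}\label{eq:flag}
s+\sqrt{\tau^2/4+(\tau-g)^2}<\tau/\sqrt2 .
\end{equation}
Then the flag completion of the $(\tau/\sqrt8,2s)$-L\v{C} complex is homotopy equivalent to $\M$.
\end{theorem}

\begin{proof}
Take $\tau=1$ and $t=1/\sqrt2-s$, so that $t>1/2>s$. Every vertex lies within $r+2s$ of $\M$. Put $U_v=\M\cap B^\circ(v,t)$ and $A_v=\M\cap B^\circ(v,s)$. The balls are small. The sets $A_v$ cover $\M$, because a point of $X$ within $s$ of $\M$ is within $2s$ of $Y$. If $U_v$ meets $A_{v'}$ then $\|v-v'\|<1/\sqrt2$. By Lemma~\ref{lem:nerve}, it remains to show that $U_\sigma\ne\emptyset$ for every simplex $\sigma$.

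Let $p\in\M$ minimize $R=\max_{v\in\sigma}\|v-p\|$. Comparison with the projection of a vertex gives $R<3/2$. As in \eqref{eq:balance}, some convex combination $z=\sum\mu_vv$ of the farthest vertices equals $p+hu$, where $u=\pm n_p$ and $0\le h\le R$. Then $R^2=V+h^2$, where
\[
V=\sum_v\mu_v\|v-z\|^2=\tfrac12\sum_{v,v'}\mu_v\mu_{v'}\|v-v'\|^2\le\tfrac14 .
\]
Every vertex is at distance at least $1-r-2s$ from $p+u$. Averaging gives $V+(1-h)^2\ge(1-r-2s)^2$, so $|1-h|\ge g$. Condition \eqref{eq:flag} forces $g>1/2$, which rules out $h\ge1+g$. Hence $R^2\le1/4+(1-g)^2<t^2$, and $p\in U_\sigma$.
\end{proof}

\begin{remark}
Under the condition $r+2s<(3-\sqrt8)\tau$ of \cite{Li}, the left side of \eqref{eq:flag} is less than $(0.086+0.605)\tau$, so \eqref{eq:flag} holds. As $s\to0$, it allows every $r<(1-1/\sqrt2)\tau$. This is the limit that \cite{Attali} gives for the \v{C}ech complex itself.
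\end{remark}

\begin{theorem}\label{thm:plain}
Let the sample be $s$-dense with overlap at most $r$. If $20\max(r,s)\le\theta\le\tau/5$, the P-LVR complex at scale $\theta$ is homotopy equivalent to $\M$.
\end{theorem}

\begin{proof}
Take $\theta=1$, so that $r,s\le1/20$ and $\tau\ge5$. Every vertex has $|f(v)|\le21/20$. Put $p_v=\pi(v)$ and $A_v=\M\cap B^\circ(v,s)$. Points of opposite classes within $s$ of one point of $\M$ are neighbors, so every point has anchors of both classes.

We first delete the vertices with $|f|>1/2$. By symmetry, consider $x\in X$ with $f(x)=-a<-1/2$, and place the origin at $p=p_x$. A neighbor $y$ has $f(y)\ge-1/20$, while $f(-5n_p)=-5$. Thus $\|y+5n_p\|\ge5-1/20$, which gives $2y\cdot n_p\ge-\|y\|^2/5-1/10$. Therefore
\[
1\ge\|y+an_p\|^2\ge(1-a/5)\|y\|^2+a^2-a/10 .
\]
If $\|y\|>19/20$, the right side exceeds $9/10+a^2-3a/10>1$. So $\|y\|\le19/20$, and $x$ is dominated by an anchor at $p$. Anchors have $|f|<1/20$ and are not deleted, so Lemma~\ref{lem:dom} applies.

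We apply Lemma~\ref{lem:collapse} to the remaining graph, with $t_v=t=0.77$. For $q\in U_v$, \eqref{eq:pyth} gives $\|v-q\|^2\le1/4+1.1t^2<(19/20)^2$, which proves (ii). For $q\in A_v$, it gives $0.99\|q-p_v\|^2\le1/400$, so we may take $\alpha=0.066$.

For an edge $xy$, put $a=|f(x)|$, $b=|f(y)|$ and $E=\|p_x-p_y\|^2\le4$. By \eqref{eq:normals}, the normals at $p_x$ and $p_y$ have positive inner product. If $f(x)f(y)\le0$, then \eqref{eq:pyth} gives
\[
1\ge E+a^2+b^2-(a+b)E/5\ge E-E^2/50 .
\]
Otherwise one endpoint is on the wrong side. Then $a+b\le|a-b|+1/10$, and
\[
1\ge E+(a-b)^2-(|a-b|+1/10)E/5\ge0.98E-E^2/100 .
\]
In both cases $E<1.032$, so we may take $\beta=1.32$. With $\zeta=0$ and $\nu=0.154$, the left side of \eqref{eq:budget} is less than $1.41$.
\end{proof}

We have not optimized these constants. Appendix~\ref{app:necessity} shows that the admissible overlap cannot be raised beyond $(1-\sqrt3/2)\tau\approx0.134\tau$.

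\subsection{Local Scale}

Near $p\in\M$, the LS-LVR complex works at the scale
\[
\theta(p)=\kappa\sqrt{\rho_X(p)\rho_Y(p)} .
\]
When $\kappa$ is near $1$, the radii $\rho_X$ and $\rho_Y$ can change by a constant factor along a single edge. The complex is therefore not a small perturbation of a P-LVR complex. We ask only that the radii vary slowly \emph{along} $\M$. Across $\M$, their Lipschitz property is enough.

\begin{theorem}\label{thm:local}
There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $0<\lambda<\sqrt2$ and $\eta=c_1(2-\lambda^2)^2$. Suppose that for every $p\in\M$:
\begin{enumerate}
\item[(S1)] $0<\theta(p)\le\eta\,\tau(p)$.
\item[(S2)] $B^\circ(p,\eta\theta(p))$ meets both classes.
\item[(S3)] Every sample point on the wrong side that has $p$ as a nearest point of $\M$ is within $\eta\theta(p)$ of $p$.
\item[(S4)] $\theta(p)\le\lambda\min(\rho_X(p),\rho_Y(p))$.
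\item[(S5)] The ratios $\rho_X(q)/\rho_X(p)$ and $\rho_Y(q)/\rho_Y(p)$ lie in $[1-\eta,1+\eta]$ for all $q\in\M\cap B(p,20\theta(p))$.
\end{enumerate}
Then the LS-LVR complex is homotopy equivalent to $\M$.
\end{theorem}

\begin{proof}
All implied constants are absolute, and $c_1$ is taken sufficiently small.

\emph{Step 1: edges are local.} Let $xy$ be an edge of $G$. If an endpoint is on the wrong side, let $p$ be a nearest point of $\M$ to it. Otherwise let $p$ be a point where the segment $xy$ meets $\M$. In units with $\theta(p)=1$, put $a=\|x-p\|$ and $b=\|y-p\|$. By (S3), (S4) and the Lipschitz property,
\[
a+b-2\eta\le\|x-y\|\le\sqrt{(1+\lambda a)(1+\lambda b)}\le1+\lambda(a+b)/2 .
\]
Hence $a+b<4$, and both endpoints lie in $B(p,4\theta(p))$. By (S1), each endpoint $v$ has a projection $p_v=\pi(v)$, which lies in $B(p,8\theta(p))$. By (S5), $\theta(p_v)=(1+O(\eta))\theta(p)$.

\emph{Step 2: the edge condition.} For vertices $v$, $x\in X$ and $y\in Y$, define
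\[
a_v=\frac{|f(v)|}{\theta(p_v)},\qquad g_x=\frac{\rho_Y(x)}{\rho_Y(p_x)},\qquad g_y=\frac{\rho_X(y)}{\rho_X(p_y)} .
\]
Step 1 gives $a_v\le5$, and (S4) gives
\begin{equation}\label{eq:lip}
|g_v-1|\le\lambda a_v .
\end{equation}
Let $\Delta(x,y)=\kappa^2\rho_Y(x)\rho_X(y)-\|x-y\|^2$, so that $xy$ is an edge exactly when $\Delta(x,y)\ge0$.

Suppose the vertices $x,y$ lie in $B(o,10\theta(o))$ for some $o\in\M$, and use units with $\theta(o)=1$. Their projections lie in $B(o,20)$. By (S5), the first term of $\Delta$ is $g_xg_y+O(\eta)$. By (S3) and (S5), $f(x)=-a_x+O(\eta)$ and $f(y)=a_y+O(\eta)$. Applying \eqref{eq:normals} and \eqref{eq:pyth} with $T=1/\eta-20$, we obtain
\begin{equation}\label{eq:surplus}
\Delta(x,y)=g_xg_y-(a_x+a_y)^2-\|p_x-p_y\|^2+O(\eta).
\end{equation}

\emph{Step 3: deleting weak vertices.} Put $A_v=\{q\in\M:\|v-q\|<\eta\theta(q)\}$. By (S4), sample points of opposite classes within $\eta\theta(q)$ of $q$ are neighbors. So (S2) provides anchors of both classes everywhere. An anchor $v$ at $q$ has $a_v=O(\eta)$, $g_v=1+O(\eta)$ and $\|p_v-q\|\le2\eta\theta(q)$.

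Call $v$ \emph{weak} if $g_v-a_v^2<1-\sqrt\eta$. Anchors are not weak. Let $x\in X$ be weak, let $x^*\in X$ be an anchor at $p_x$, and let $y$ be any neighbor of $x$. Apply \eqref{eq:surplus} to $(x,y)$ and $(x^*,y)$, with $o$ the point found for $xy$ in Step 1. This gives
\[
\Delta(x^*,y)-\Delta(x,y)=\big[1-g_x+a_x^2\big]+\big[2a_xa_y-(g_x-1)(g_y-1)\big]+O(\eta).
\]
The first bracket exceeds $\sqrt\eta$. The second is nonnegative by \eqref{eq:lip}, because $\lambda^2<2$. Hence $x^*$ dominates $x$. The same argument applies in $Y$, so Lemma~\ref{lem:dom} lets us delete all weak vertices from $G$. The radii $\rho_X,\rho_Y$ are not recomputed.

\emph{Step 4: applying Lemma~\ref{lem:collapse}.} Put $t_v=(1-\sqrt\eta)\theta(p_v)$. Then $A_v\subset U_v$, and (i) holds. Let $x$ be a remaining vertex, and $y$ an anchor of the opposite class at a point of $U_x$. With $o=p_x$, \eqref{eq:surplus} gives
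\[
\Delta(x,y)\ge(1-\sqrt\eta)-(1-\sqrt\eta)^2-O(\eta)>0 .
\]
This and the symmetric statement prove (ii).

For an edge $xy$ put $S=a_x+a_y$. In the units of Step 1, \eqref{eq:lip} and \eqref{eq:surplus} give
\[
\|p_x-p_y\|^2\le(1+\lambda S/2)^2-S^2+O(\eta)\le(1-\lambda^2/4)^{-1}+O(\eta).
\]
Given $o\in\M$, take $t=(1-2\sqrt\eta)\theta(o)$. If $U_v$ meets $B(o,10t)$, then (S5), used at $o$ and at $p_v$, shows that $\theta(p_v)=(1+O(\eta))\theta(o)$. Thus (iii) holds with
\[
\alpha=O(\eta),\qquad\zeta=O(\sqrt\eta),\qquad\nu=2\eta,\qquad\beta=(1-\lambda^2/4)^{-1/2}+O(\sqrt\eta).
\]
Since $\sqrt2-(1-\lambda^2/4)^{-1/2}\ge(2-\lambda^2)/6$, condition \eqref{eq:budget} holds when $c_1$ is small.
\end{proof}

We now turn to random samples. Fix an exponent $D>0$ and a distortion $L\ge1$. We assume that each $p\in\M$ has a weight $w(p)>0$, a radius $0<\ell(p)\le\tau(p)$ and an overlap $r(p)\ge0$ with the following properties.
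\begin{itemize}
\item For both classes $c$, all $q\in\M\cap B(p,\ell(p))$ and all $0<t\le\ell(p)$,
\begin{equation}\label{eq:regular}
w(p)\,t^D\le P_c(B(q,t))\le w(p)\,(Lt)^D .
\end{equation}
\item If a point in the support of a class is on the wrong side and has $p$ as a nearest point of $\M$, then it is within $r(p)$ of $p$.
\end{itemize}
For example, \eqref{eq:regular} holds with $D=d$ when the densities are comparable to a constant on each ball $B(p,2\ell(p))$, each class being present on its own side. The functions $w,\ell,r$ may vary by arbitrary factors over $\M$, and the construction does not use them. The roles of the overlap and the reach are now played by two masses,
\[
m_-=\sup_{p\in\M}w(p)\,r(p)^D,\qquad m_+=\inf_{p\in\M}w(p)\,\ell(p)^D .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Under the assumptions above, suppose that either
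\[
\text{(a) }\ 0<\kappa\le c_0/\sqrt L,\qquad\text{or}\qquad\text{(b) }\ 0<\kappa<\sqrt2\ \text{ and }\ L\le1+c_0(2-\kappa^2)^2 .
\]
Then there is $C=C(D,L,\kappa)$ such that, for $n\ge2$ i.i.d.\ draws and $0<\delta<1$, if
\begin{equation}\label{eq:main}
C\max\Big(n\,m_-,\ d\log n+\log\frac2\delta\Big)\le k\le\frac{n\,m_+}{C},
\end{equation}
the LS-LVR complex with parameters $(k,\kappa)$ is homotopy equivalent to $\M$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
In case (a), put $\lambda=1$ and $\xi=1$. In case (b), put $\lambda^2=1+\kappa^2/2$ and $\xi=c_0(2-\kappa^2)^2\le1$. Let $\eta$ be as in Theorem~\ref{thm:local}. We verify (S1)--(S5) on the event \eqref{eq:vc} of Appendix~\ref{app:background}, which controls all balls at once.

Fix $p\in\M$ and put $R=(k/(n\,w(p)))^{1/D}$. By \eqref{eq:main},
\begin{equation}\label{eq:separate}
r(p)\le C^{-1/D}R,\qquad R\le C^{-1/D}\ell(p).
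\end{equation}
Let $q\in\M\cap B(p,\ell(p))$. By \eqref{eq:regular}, the expected number of points of either class in $B(q,(1+\xi)R)$ is at least $(1+\xi)^Dk$. In $B(q,R/((1+\xi)L))$ it is at most $(1+\xi)^{-D}k$. For large $C$, \eqref{eq:vc} makes the first count at least $k$ and the second less than $k$. Therefore
\begin{equation}\label{eq:radii}
\frac R{(1+\xi)L}\le\rho_X(q),\ \rho_Y(q)\le(1+\xi)R .
\end{equation}
In particular, $\kappa R/(2L)\le\theta(p)\le2\kappa R$. For large $C$, \eqref{eq:separate} now gives (S1), (S3) and $20\theta(p)\le\ell(p)$. The ball $B(p,\eta\kappa R/(4L))$ has expected count at least $(\eta\kappa/(4L))^Dk$ in each class. By \eqref{eq:vc} it meets both classes when $C$ is large, which gives (S2).

Put $L'=(1+\xi)^2L$. Any two of the radii in \eqref{eq:radii} have ratio at most $L'$, so
\[
\theta(p)\le\kappa\sqrt{L'}\,\min(\rho_X(p),\rho_Y(p)).
\]
In case (a), $\kappa\sqrt{L'}\le2c_0$. This gives (S4), and the Lipschitz property gives (S5) once $40c_0\le c_1$. In case (b), $\eta=c_1(2-\kappa^2)^2/4$, so $L'\le(1+\xi)^3\le1+\eta$ for small $c_0$. This gives (S5), and also (S4), since $\kappa^2L'\le\kappa^2+2\eta\le\lambda^2$. Theorem~\ref{thm:local} completes the proof.
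\end{proof}

\begin{remark}
An integer $k$ satisfying \eqref{eq:main} exists once $m_-/m_+$ is small enough and $n$ is of order $m_+^{-1}\big(d\log(2d/m_+)+\log(1/\delta)\big)$. The constants depend only on $D$, $L$ and $\kappa$.
\end{remark}

The next statement covers the case in which the labels are the predictions of a classifier with a smooth boundary. It requires no length scale to be chosen.

\begin{corollary}
Suppose that the label is determined by the side of $\M$, and that the data have a density which is continuous and positive near $\M$. Fix $0<\kappa<\sqrt2$, and let $k/\log n\to\infty$ and $k/n\to0$. Then, almost surely, the LS-LVR complex is homotopy equivalent to $\M$ for all large $n$.
\end{corollary}

\begin{proof}
By \eqref{eq:tangent} and uniform continuity, $P_c(B(q,t))/\mathrm{vol}\,B(q,t)$ tends to half the density at $q$ as $t\to0$, uniformly on $\M$. So \eqref{eq:regular} holds with $D=d$ and any $L>1$, if $\ell$ is a small enough constant. Here $m_-=0$ and $m_+>0$. Apply case (b) with $\delta=n^{-2}$ and the Borel-Cantelli lemma.
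\end{proof}

\subsection{Illustration of the Gain in Sample Size}

Consider a version of the synthetic example of \cite{RVM}. Let $\M$ consist of $J$ spheres with radii $R_1\le\dots\le R_J$, placed far enough apart that $\tau(p)=R_j$ on the $j$th sphere. Spread mass $1/J$ uniformly over the concentric ball of radius $2R_j$, and label each point as inside or outside.

Take $\kappa=1$, $D=d$ and $\ell(p)=c(d)R_j$, with $c(d)$ small. Then case (b) applies, $m_-=0$, and $m_+$ is of order $1/J$. In fixed dimension, Theorem~\ref{thm:main} therefore needs
\[
n=O\big(J\log(2J/\delta)\big)
\]
samples, \emph{whatever the radii}. By the coupon collector bound, order $J\log J$ draws are needed merely to see a point near every sphere. In contrast, the guarantees of \cite{RVM,Li}, with or without the constants of \cite{Attali}, require an $s$-dense sample with $s<\tau=R_1$. Such a sample has $\Omega\big((R_J/R_1)^{d-1}\big)$ points, which is unbounded already for $J=2$.

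\section{Conclusion}

We have extended the recovery guarantee for decision boundaries from the labeled \v{C}ech complex to both labeled Vietoris-Rips complexes. For the locally scaled complex, the sample size depends on the mass near each feature and not on the size of the smallest one.

The local result uses the two-sided condition \eqref{eq:regular}, whereas the global results need only lower bounds on mass. The constant $C$ obtained from our proof is exponential in $D$. The analysis takes $k$ to be at least of order $\log n$, and does not include the cap on vertex degrees used in the software of \cite{RVM}. We do not know whether the range $\kappa<\sqrt2$ can be enlarged.

\appendix

\section{Background}\label{app:background}

\paragraph{Carriers and collapses.} Suppose that each simplex of a finite complex is assigned a contractible subcomplex of a second complex, monotonically under inclusion. The carrier lemma says that any two continuous maps sending each simplex into its assigned subcomplex are homotopic. An elementary collapse removes a simplex that is a proper face of exactly one simplex, together with that simplex. It preserves the homotopy type, as does the deletion of a vertex whose link is a cone. See \cite{Bjorner}.

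\paragraph{Counts in balls.} Let $N_c(B)$ be the number of draws of class $c$ in $B$, and put $\Lambda=d\log n+\log(2/\delta)$. Closed balls have VC dimension $d+1$. The relative deviation inequalities \cite[Theorem 5.1]{BBL} therefore give an absolute constant $C_1$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
|N_c(B)-nP_c(B)|\le C_1\Big(\sqrt{\Lambda\,nP_c(B)}+\Lambda\Big)\qquad\text{for all closed balls $B$ and both classes $c$.}
\end{equation}
This way of controlling nearest neighbor radii follows \cite{CD}.

\section{Necessity of a Smaller Overlap for the Plain Complex}\label{app:necessity}

Since $1-\sqrt3/2<3-\sqrt8$, the following example shows that the deterministic guarantee for the L\v{C} complex does not carry over to the P-LVR complex with the same constant.

\begin{proposition}
Let $\M$ be the unit circle and $r>1-\sqrt3/2$. For all $s,\theta>0$, there is an $s$-dense sample with overlap at most $r$ whose P-LVR complex at scale $\theta$ is not homotopy equivalent to $\M$.
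\end{proposition}

\begin{proof}
Let the inside be the positive side, and start from an $s$-dense sample contained in $\M$. If $\theta\ge1$, add the origin to $Y$. The complex is then a cone.

Let $\theta<1$, and put
\[
p=(0,-1),\qquad y=p+(0,\theta),\qquad x_\pm=p+(\pm\sqrt3\,\theta/2,\ \theta/2).
\]
Then $\|x_\pm-y\|=\|x_\pm-p\|=\theta$. Also $\|x_\pm\|^2=1-\theta+\theta^2\ge3/4$, so $f(x_\pm)<r$. Choose $y_\pm\in\M$ on either side of $p$, within $\theta$ of $p$, with $\|y_\pm-x_\pm\|<\theta$. Now translate $y,x_+,x_-$ slightly upward, keeping these strict inequalities. Add $p,x_\pm$ to $X$ and $y,y_\pm$ to $Y$.

The point $y$ is now farther than $\theta$ from $\M$. Among points $q\in\M$, the quantity $\max_\pm\|q-x_\pm\|$ is least at $p$, where it exceeds $\theta$. So the triangle $\{x_-,y,x_+\}$ lies in no tetrahedron of the complex. However, $y,x_+,y_+,p,y_-,x_-$ is a hexagon in $G$. Joining its vertices at distance two produces the boundary of an octahedron that contains this triangle. That $2$-cycle cannot be a boundary, so the complex has nonzero second homology.
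\end{proof}

\end{document}
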